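# The Price of Grouping in the Marginal Distribution Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The group marginal distribution model (G-MDM) of Ruan, Li, Murthy and Natarajan simplifies the marginal distribution model (MDM) by making the alternatives in a group share one noise distribution. We determine the worst-case cost of this restriction under total variation loss. The data come from an arbitrary MDM on $n$ alternatives. The fitted model has at most $K<n$ groups, and its partition, marginals and utilities are all chosen optimally. We show that (a) the worst-case average loss over a collection of assortments is $1-K/n-o(1)$, uniformly in $K$, and (b) the overlap (one minus the loss) that can be guaranteed on all assortments at once is, within absolute constant factors,
$$\inf_{r=1,2,\dots}\left(\frac{K}{(n-K)^r}\right)^{1/(r(r+2))}.$$
This overlap has order $n^{-1/3}$ with one group and order $n^{-2/15}$ with $0.99n$ groups. It stays bounded away from zero exactly when $n-K\le \exp(O(\sqrt{\ln n}))$.

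## 1 Introduction

The marginal distribution model (MDM) of Natarajan et al. (2009) describes consumer choice by one deterministic utility and one noise distribution for each of $n$ alternatives. Ruan et al. (2022) introduced a grouped version, G-MDM, in which the alternatives are partitioned into $K$ groups and each group has a single noise distribution. The case $K=n$ is MDM, and they identify the case $K=1$ with the additive perturbed utility (APU) model of Fudenberg et al. (2015). They characterize the data that G-MDM represents, define its *limit* as the smallest loss with which it can fit given data, and find that grouping narrows prediction intervals considerably. They also show by example that merging groups can strictly reduce representational power.

Their example leaves the size of this reduction open. Up to a small error, a distribution function is described by a few quantiles. One might therefore hope that a modest number of well-chosen groups approximates every MDM, so that the benefits of grouping would be available without domain knowledge. We show that this hope fails, and we find the best guarantees that can replace it.

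Throughout, the loss on an assortment is the total variation distance between the true and fitted choice probabilities, and the *overlap* is one minus the loss. The bounds are worst-case over all MDMs, with no shape restrictions on the marginals. They do not concern data that already have a group structure.

**Key Contributions:**

- (1) For every $1\le K<n$, we determine within absolute constant factors the overlap that $K$ groups can guarantee on all assortments simultaneously (Theorem 1). For $K\le 0.99n$ there are three regimes:

| Number of groups | Order of the optimal guarantee |
|---|---|
| $1\le K\le n^{2/5}$ | $(K/n)^{1/3}$ |
| $n^{2/5}\le K\le n^{6/7}$ | $(K/n^2)^{1/8}$ |
| $n^{6/7}\le K\le 0.99n$ | $(K/n^3)^{1/15}$ |

- (2) We find how many merges destroy every constant guarantee. The overlap tends to zero if and only if $\ln(n-K)/\sqrt{\ln n}\to\infty$ (Corollary 2). For example, some MDMs force a loss of $1-o(1)$ on some assortment even when $n-n^{0.01}$ groups are allowed.
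- (3) For the objective of Ruan et al., which adds the losses over a collection of assortments, we obtain the exact asymptotic value. The worst-case limit per assortment is $1-K/n-o(1)$ (Theorem 2). Thus it is asymptotically optimal, in the worst case, to model $K$ alternatives exactly and ignore the rest. One data set with at most $n\log_2 n$ assortments, each of size $n^{o(1)}$, proves the lower bound for all $K$.

## 2 Related Work and Preliminaries

The closest work is Ruan et al. (2022), whose Section 3.2.1 compares groupings in terms of exact representation. The revised version of that paper (Ruan et al., revised) shows that the MDM-representable data have positive measure and that computing the limit of MDM is NP-hard. Fudenberg et al. (2015) characterize APU by an acyclicity condition. We are not aware of earlier bounds, as functions of $n$ and $K$, on how well G-MDM approximates MDM.

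Approximation questions have received more attention for random utility models. The notion of the limit of a model class comes from Jagabathula and Rusmevichientong (2019). Chierichetti et al. (2021) study compact approximations of a random utility model that are accurate on every assortment. Chang et al. (2022) study the errors made by random-coefficient models.

Several ideas in our proofs have precedents elsewhere. The description of MDM by clearing times, given below, has the form of the parametric rationing rules of Young (1987). Our first lower bound is a robust version of the fact that nested intervals have different lengths, familiar from the interval count problem (Fishburn, 1985). Lemma 2 is an elementary relative of the matchings with low crossing number of Chazelle and Welzl (1989). Our second lower bound counts sign patterns, in the manner of Warren (1968).

### 2.1 Preliminaries

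Let $\mathcal N=\{1,\dots,n\}$. An assortment is a nonempty set $S\subseteq\mathcal N$. Alternative $i$ has a deterministic utility $\nu_i$ and a noise term with distribution function $F_i$.

**Assumption 1.** Every $F_i$ is absolutely continuous, is strictly increasing on its support, and has a finite first absolute moment.

Under this assumption, the MDM choice probabilities on $S$ form the unique solution of
$$\max\Big\{\sum_{i\in S}\Big(\nu_ix_i+\int_{1-x_i}^1F_i^{-1}(u)\,du\Big)\ \Big|\ \sum_{i\in S}x_i=1,\ x\ge0\Big\}\tag{1}$$
(Natarajan et al., 2009; see Lemma 1 of Ruan et al., 2022).

**Grouped models and loss.** Let $\mathcal P_K$ be the set of systems $\mathbf p=(p_{i,S})$ obtained from (1) when $F_1,\dots,F_n$ include at most $K$ distinct functions. This is the union of the G-MDM classes over all partitions into at most $K$ groups, and $\mathcal P_n$ is MDM. Define
$$\operatorname{ov}(\mathbf p_S,\mathbf x_S)=\sum_{i\in S}\min\{p_{i,S},x_{i,S}\},\qquad \operatorname{loss}(\mathbf p_S,\mathbf x_S)=\tfrac12\|\mathbf p_S-\mathbf x_S\|_1=1-\operatorname{ov}(\mathbf p_S,\mathbf x_S).$$
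Singleton assortments have zero loss and need no further attention.

**Profiles and clearing times.** A *profile* is a continuous nondecreasing function $P:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Given profiles $P_1,\dots,P_n$ and an assortment with $|S|\ge2$, there is a *clearing time* $t_S$ with $\sum_{i\in S}P_i(t_S)=1$. Put $p_{i,S}=P_i(t_S)$. By monotonicity this does not depend on which clearing time is used, and for every $t$,
$$\begin{aligned}\sum_{i\in S}P_i(t)\ge1&\ \Longrightarrow\ p_{i,S}\le P_i(t)\quad\forall i\in S,\\ \sum_{i\in S}P_i(t)\le1&\ \Longrightarrow\ p_{i,S}\ge P_i(t)\quad\forall i\in S.\end{aligned}\tag{2}$$
A family of profiles is *$K$-grouped* if $P_i(t)=H_{g(i)}(t+\nu_i)$ for some map $g:\mathcal N\to\{1,\dots,K\}$, profiles $H_1,\dots,H_K$ and reals $\nu_i$.

**Lemma 1.** Every member of $\mathcal P_K$ is generated by a $K$-grouped family of profiles. Conversely, the choice probabilities of every $K$-grouped family lie in the closure of $\mathcal P_K$.

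*Proof.* Set $P_i(t)=1-F_i(-t-\nu_i)$. Then $P_i(t)$ maximizes the concave function $(\nu_i+t)x+\int_{1-x}^1F_i^{-1}(u)\,du$ over $x\in[0,1]$. At a clearing time these maximizers are feasible for (1), so they solve it.

Conversely, approximate each $H_l$ uniformly by a piecewise linear profile with finitely many pieces, and mix in a small multiple of the logistic distribution function. This gives a $K$-grouped family $P'$ that satisfies Assumption 1 and has $|P'_i-P_i|\le\epsilon$ everywhere. Apply (2) to $P'$ at a clearing time of $P$. Either $p'_{i,S}\le p_{i,S}+\epsilon$ for all $i\in S$, or $p'_{i,S}\ge p_{i,S}-\epsilon$ for all $i\in S$. In both cases the loss is at most $n\epsilon$. □

We may therefore use arbitrary profiles, for both the true and the fitted model, in the suprema and infima below.

## 3 Representational power with K groups

The best overlap that $K$ groups can guarantee on every assortment is
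$$\omega(n,K)=\inf_{\mathbf p\in\mathcal P_n}\ \sup_{\mathbf x\in\mathcal P_K}\ \min_{S}\ \operatorname{ov}(\mathbf p_S,\mathbf x_S).$$
For $1\le K<n$, write $d=n-K$ and
$$\Phi=\Phi(n,K)=\inf_{r=1,2,\dots}\big(K/d^{\,r}\big)^{1/(r(r+2))}.$$
The terms are at least $d^{-1/3}$ and tend to $1$, so $0<\Phi\le1$.

**Theorem 1. (Optimal overlap).** For all integers $1\le K<n$,
$$\frac{\Phi(n,K)}{17}\le\omega(n,K)\le12\,\Phi(n,K).$$

We prove the left inequality in Section 3.1 and the right inequality in Section 3.2.

### 3.1 Approximating an MDM by a G-MDM

We round every profile to a staircase with geometrically spaced heights, and group alternatives whose steps occur at similar times. A low step carries little probability, so many alternatives may take it too early without harm. The next lemma finds a grouping that exploits this tolerance. In this subsection let
$$q=\lceil6/\Phi\rceil,\qquad w_j=q^{2j+1},$$
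so that $6\le q\le7/\Phi$.

**Lemma 2.** For any functions $t_1,\dots,t_J:\mathcal N\to\mathbb R$, there is a partition of $\mathcal N$ into at most $K$ groups with the following property. If $u_j(i)$ is the minimum of $t_j$ over the group of $i$, then
$$|\{i: u_j(i)\le t<t_j(i)\}|\le w_j\qquad\text{for all } 1\le j\le J,\ t\in\mathbb R.\tag{3}$$

*Proof.* Let $M_j=\lceil2^{j+3}d/w_j\rceil$ and $M=\prod_{j=1}^JM_j$. The indices with $M_j>1$ form an initial segment $1,\dots,r$, possibly empty. For these indices,
$$M_j\le 2^{j+4}d/w_j\le 2^{j+4}6^{-(2j+1)}d\,\Phi^{2j+1}\le\tfrac14d\,\Phi^{2j+1}.$$
We have $\sum_{j=1}^r(2j+1)=r(r+2)$, and $d^r\Phi^{r(r+2)}\le K$ by the definition of $\Phi$. Hence $M\le\max\{1,K/4\}$.

For each $j$, sort the alternatives by $t_j$ and cut the list into $M_j$ consecutive *$j$-slabs*, each of size at most $\lceil n/M_j\rceil\le2n/M_j$. A *cell* is an intersection of one $j$-slab for every $j$. There are at most $M$ cells.

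Every group will lie inside a cell. For given $j$ and $t$, at most one $j$-slab contains both a value $t_j\le t$ and a value $t_j>t$. All alternatives counted in (3) then lie in that slab.

If $n\le4d$, take the nonempty cells as the groups. There are at most $K$ of them. Since $n/M_j\le w_j$, each $j$-slab has at most $w_j$ members, and (3) follows.

If $n>4d$, we greedily choose $d$ disjoint pairs, each inside a cell, with at most $w_j$ pairs in any $j$-slab. Suppose fewer than $d$ pairs have been chosen, and call a $j$-slab full if it contains $w_j$ of them. The full slabs contain at most
$$\sum_{j=1}^J\frac d{w_j}\cdot\frac{2n}{M_j}\le\sum_{j\ge1}\frac n{2^{j+2}}=\frac n4$$
alternatives, and fewer than $n/2$ alternatives are paired. So more than $n/4\ge M$ alternatives are unpaired and lie in no full slab. Two of them share a cell and can form the next pair.

The $d$ pairs and the remaining singletons make $K$ groups. Each pair contributes at most one alternative to (3), and singletons contribute none. □

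*Proof of the left inequality in Theorem 1.* Let $P_1,\dots,P_n$ be the true profiles. Put $\eta=1/(2q)$ and choose $J\ge1$ with $n\eta^{2J+2}\le1/6$. Define
$$t_j(i)=\min\{t:P_i(t)\ge\eta^{2j+2}\},\qquad 0\le j\le J.$$
Apply Lemma 2 to $t_1,\dots,t_J$, and set $u_0(i)=t_0(i)$. Then $u_J(i)<\dots<u_1(i)<u_0(i)$. The times $t_0$ play no part in the grouping, because the deterministic utilities will reproduce them.

*Step 1: the fitted model.* Create an event $(G,j)$ for each group $G$ and each $1\le j\le J$, dated by the common value of $u_j$ on $G$. Create an event $(i,0)$, dated $u_0(i)$, for each alternative $i$. Number the events $1,\dots,E$ in nondecreasing order of date, and give event $e$ the position $z_e=-2^{E-e+1}$. We also write $z(G,j)$ and $z(i,0)$ for these positions.

Let $H_G$ start at $0$ and be constant except for the following linear rises:

- to $\eta^{2j+1}$ on $[z(G,j),z(G,j)+1]$, for $j=J,\dots,1$;
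- to $\eta$ on $[0,1]$;
- to $1$ on $[2^E,2^E+1]$.

For $i\in G$, put $\nu_i=-z(i,0)$ and $X_i(z)=H_G(z+\nu_i)$. This family is $K$-grouped. Let $\mathbf x$ be its choice probabilities.

Consider the windows $I_e=[3z_e/2,\ z_e+1]$. They lie in increasing order with disjoint interiors, because $z_e+1\le3z_e/4=3z_{e+1}/2$ for $e<E$. The last window ends at $-1$.

If $e=(i,0)$, then $X_i$ rises to $\eta$ inside $I_e$. If $e=(G,j)$ and $i\in G$, then $(i,0)$ is a later event, so $z_e/2\le z(i,0)<0$. The rise of $X_i$ to $\eta^{2j+1}$ starts at $z_e+z(i,0)$ and therefore also lies inside $I_e$. No rise to $1$ starts before $0$.

Consequently, for every $t$ there is a point $z$ at which all events dated at most $t$ are complete and no other rise has begun. At this point $X_i(z)=y_i$, where
$$y_i=\eta^{2j(i)+1},\qquad j(i)=\min\{j:u_j(i)\le t\},\tag{4}$$
and $y_i=0$ if there is no such $j$.

*Step 2: the overlap.* Fix $S$, and let $t$ in (4) be a true clearing time, so that $p_{i,S}=P_i(t)$. By (2), either $x_{i,S}\ge y_i$ for all $i\in S$, or $x_{i,S}\le y_i$ for all $i\in S$.

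In the first case, consider $i$ with $p_{i,S}\ge\eta^{2J+2}$, and take the least $j\ge0$ with $p_{i,S}\ge\eta^{2j+2}$. Then $u_j(i)\le t_j(i)\le t$ and $p_{i,S}\le\eta^{2j}$. Hence $x_{i,S}\ge\eta^{2j+1}\ge\eta p_{i,S}$. The other alternatives have total true probability at most $1/6$, so the overlap is at least $5\eta/6$.

In the second case, call $i$ *early* if $y_i>0$ and $t<t_{j(i)}(i)$. An early alternative has $j(i)\ge1$. By (3), the total fitted probability of the early alternatives is at most
$$\sum_{j\ge1}w_j\eta^{2j+1}=\sum_{j\ge1}2^{-(2j+1)}=\tfrac16.$$
Every other $i\in S$ satisfies $p_{i,S}\ge\eta y_i\ge\eta x_{i,S}$. The overlap is again at least $5\eta/6$.

Finally, $5\eta/6\ge5\Phi/84\ge\Phi/17$. □

### 3.2 An MDM that resists every grouping

Both of our hard instances have the following form. Fix an integer $\rho\ge2$ and label functions $a_0,\dots,a_r:\mathcal N\to\mathbb Z$, and put $k_j=\rho^j$. In the *layered MDM* with these labels, all profiles start at $0$ and pass through phases $j=r,r-1,\dots,0$. In phase $j$ the profiles are raised linearly to $1/k_j$, one at a time, in nondecreasing order of $a_j$. Assortments of different sizes thus respond to different rankings of the alternatives.

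**Lemma 3.** Let $\mathbf p$ be a layered MDM. Let $S=W\cup D$, where $|W|=k_j$ and every member of $W$ has a smaller label $a_j$ than every member of $D$. Let $\mathbf x$ be generated by any profiles $X_i$. For an integer $s\ge2$, put $\tau(i)=\min\{t:X_i(t)\ge1/s\}$. If at least $s$ members of $D$ have $\tau(i)\le T$, then
$$\operatorname{ov}(\mathbf p_S,\mathbf x_S)\le\frac{|D|}{\rho k_j}+\frac{k_j}s+\frac{|\{i\in W:\tau(i)<T\}|}{k_j}.\tag{5}$$

*Proof.* When the last member of $W$ completes its rise in phase $j$, the true profiles of $W$ sum to $1$, and no member of $D$ has begun its rise in that phase. By (2), $p_{i,S}\le1/k_j$ on $W$ and $p_{i,S}\le1/(\rho k_j)$ on $D$.

At time $T$ the fitted profiles of $D$ sum to at least $1$. By (2), $x_{i,S}\le X_i(T)\le1/s$ whenever $\tau(i)\ge T$. Use this bound for the members of $W$ with $\tau(i)\ge T$, and the bounds on $p_{i,S}$ for all other members of $S$. □

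*Proof of the right inequality in Theorem 1.* Fix $r\ge1$ and let $\varphi=(K/d^r)^{1/(r(r+2))}$. It suffices to prove $\omega(n,K)\le12\varphi$, so we may assume $\varphi\le1/8$. In this proof let $q=\lfloor1/(4\varphi)\rfloor$. Then $q\ge2$ and $2/q\le12\varphi$.

*Step 1: the instance.* Put $\rho=q^2$, $k_j=q^{2j}$ and $s_j=q^{2j+1}$. For $1\le j\le r$, let $M_j=\lceil d/(2^{j+2}s_j)\rceil$. The grid $\prod_{j=1}^r\{1,\dots,M_j\}$ has size
$$M\ge d^rq^{-r(r+2)}2^{-r(r+5)/2}\ge K\,4^{r(r+2)}2^{-r(r+5)/2}\ge8K.$$
Place the alternatives on the grid with at most $\lceil n/M\rceil$ at each point. Let $a_1(i),\dots,a_r(i)$ be the coordinates of $i$, and put $a_0(i)=-\sum_{j=1}^ra_j(i)$. The $r+1$ labels sum to zero. Therefore two alternatives at different grid points are ranked in opposite strict orders by some two labels. Let $\mathbf p$ be the layered MDM with these labels.

Suppose that a $K$-grouped family $X_i(t)=H_{g(i)}(t+\nu_i)$ has overlap greater than $2/q$ with $\mathbf p$ on every assortment. Define
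$$\tau_j(i)=\min\{t:X_i(t)\ge1/s_j\}=c_{g(i),j}-\nu_i,\tag{6}$$
where $c_{l,j}$ is the first time at which $H_l$ reaches $1/s_j$.

*Step 2: few alternatives are misordered.* A *cut* at level $j$ separates the alternatives with $a_j\le c$ (low) from those with $a_j>c$ (high), both sets being nonempty. There are at most $M_j-1$ cuts at level $j\ge1$, and at most $\sum_{j=1}^r(M_j-1)$ cuts at level $0$.

For each cut at level $j$, mark the $k_j$ low alternatives with the largest $\tau_j$ and the $s_j$ high alternatives with the smallest $\tau_j$. If a side is too small, mark all of it. Since $k_j+1+q\le s_j$ for $j\ge1$, the number of marked alternatives is at most
$$\sum_{j=1}^r(M_j-1)(k_j+s_j+1+q)\le\sum_{j=1}^r2s_j(M_j-1)<d/2.$$

We claim that unmarked alternatives $i,i'$ satisfy
$$a_j(i)<a_j(i')\ \Longrightarrow\ \tau_j(i)<\tau_j(i').\tag{7}$$
Suppose instead that $\tau_j(i')\le\tau_j(i)$, and take a cut at level $j$ that separates $i$ from $i'$. As both are unmarked, this cut marked a low set $W$ of size exactly $k_j$ and a high set $D$ of size exactly $s_j$. With $T=\tau_j(i)$, we have $\tau_j\le T$ on $D$ and $\tau_j\ge T$ on $W$. Lemma 3 with $s=s_j$ bounds the overlap on $W\cup D$ by $2/q$. This contradicts our assumption and proves (7).

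*Step 3: counting groups.* By (6), the difference $\tau_j(i)-\tau_j(i')$ does not depend on $j$ when $i$ and $i'$ share a group. By (7) and Step 1, the unmarked members of a group therefore occupy a single grid point.

So at most $K\lceil n/M\rceil$ alternatives are unmarked. This bound equals $K$ if $M\ge n$, and is at most $2Kn/M\le n/4$ otherwise. But more than $n-d/2$ alternatives are unmarked, and $n-d/2$ exceeds both $K$ and $n/2$. This contradiction shows that $\omega(n,K)\le2/q\le12\varphi$. □

### 3.3 Effect of the number of groups

**Corollary 1. (Three regimes).** Fix $\delta\in(0,1)$. For $1\le K\le(1-\delta)n$, with constants depending only on $\delta$,
$$\omega(n,K)=\Theta\Big(\min\big\{(K/n)^{1/3},\ (K/n^2)^{1/8},\ (K/n^3)^{1/15}\big\}\Big).$$
The minimizing term changes at $K=n^{2/5}$ and at $K=n^{6/7}$.

*Proof.* Replacing $d$ by $n$ changes each term of $\Phi$ by a factor of at most $\delta^{-1/3}$. With $K=n^\kappa$, the $r$th term becomes $n^{-f_r}$, where $f_r=(r-\kappa)/(r(r+2))$. We have $f_{r+1}\ge f_r$ exactly when $\kappa\ge r(r+1)/(2r+3)$. These thresholds increase with $r$ and begin with $2/5$, $6/7$ and $4/3$. □

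**Corollary 2. (Threshold for a constant guarantee).** Let $n\to\infty$ with $1\le K=K(n)<n$ and $d=n-K$. Then $\omega(n,K)$ is bounded away from zero if and only if $\ln d=O(\sqrt{\ln n})$, and it tends to zero if and only if $\ln d/\sqrt{\ln n}\to\infty$. If $d=n^{o(1)}$, then
$$\ln\frac1{\omega(n,K)}=\Big(\frac14+o(1)\Big)\frac{(\ln d)^2}{\ln n}+O(1).$$

*Proof.* If $d>n/2$, Corollary 1 gives $\omega=O(n^{-2/15})$. If $d=1$, then $\Phi=1$. Otherwise put $\alpha=\ln d$ and $\beta=\ln K$, so that $0<\alpha\le\beta=\ln n-O(1)$. Then
$$\frac{\alpha^2}{4\beta(1+\alpha/\beta)^2}\ \le\ \ln\frac1\Phi=\sup_{r\ge1}\frac{r\alpha-\beta}{r(r+2)}\ \le\ \frac{\alpha^2}{4\beta}.$$
For the upper bound, maximize $(r\alpha-\beta)/r^2$ over real $r>0$. For the lower bound, take $r=\lceil2\beta/\alpha\rceil$, which gives $r\alpha-\beta\ge\beta$ and $r(r+2)\le(2\beta/\alpha+2)^2$. All the claims now follow from Theorem 1. □

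When $\Phi$ is close to $1$, Theorem 1 does not bound the loss from below. A small example shows that even one merge, chosen optimally, can cost a constant.

**Proposition 1.** For every $n\ge3$, $\omega(n,n-1)\le17/18$.

*Proof.* Raise the profiles one at a time in the order $1,\dots,n$, the first to $4/9$ and the others to $1/3$. Then raise them to $1$ in the reverse order.

Let $i<j$. On $\{i,j\}$, the probability of $j$ exceeds that of $i$ by at least $1/9$. On a three-element assortment containing $1$, $i$ and $j$, the probabilities are $4/9,3/9,2/9$ in index order, so the probability of $i$ exceeds that of $j$ by at least $1/9$.

With at most $n-1$ groups, some such pair shares a group. Then $x_{i,S}-x_{j,S}$ has the same weak sign on both assortments. On one of them $\|\mathbf p_S-\mathbf x_S\|_1\ge1/9$. □

## 4 The worst-case limit of G-MDM

In Section 3 the unfavorable assortment may depend on the fitted model. We now fix a nonempty collection $\mathcal S$ of assortments before fitting. The limit of Ruan et al. (2022), normalized and optimized over the partition, is
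$$\operatorname{Lim}_K(\mathbf p,\mathcal S)=\inf_{\mathbf x\in\mathcal P_K}\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\operatorname{loss}(\mathbf p_S,\mathbf x_S).$$
In this section, $\log$ denotes the logarithm to base $2$.

**Theorem 2. (Worst-case limit).**

- (a) For every $\mathbf p\in\mathcal P_n$, every $\mathcal S$ and every $1\le K\le n$, we have $\operatorname{Lim}_K(\mathbf p,\mathcal S)\le1-K/n$.
- (b) There is an absolute constant $C$ with the following property. For all sufficiently large $n$, there are $\mathbf p\in\mathcal P_n$ and a collection $\mathcal S$ of at most $n\log n$ distinct assortments, each of size at most $2^{4(\log n)^{2/3}}$, such that
$$\operatorname{Lim}_K(\mathbf p,\mathcal S)\ge1-\frac Kn-\frac C{(\log n)^{1/3}}\qquad\text{for all }1\le K\le n.$$

The multinomial logit model is $1$-grouped, with $H(t)=\min\{1,e^t\}$. On the data in (b), MDM therefore has zero loss, while multinomial logit, APU and every G-MDM with $o(n)$ groups have average loss $1-o(1)$.

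*Proof of (a).* Let $A$ consist of the $K$ alternatives with the largest total probability over $\mathcal S$. The average of $\sum_{i\in A\cap S}p_{i,S}$ over $S\in\mathcal S$ is at least $K/n$.

Keep the profiles of the members of $A$. Put all other alternatives in the group of one member of $A$, with utilities so low that their profiles are at most $\epsilon$ at a true clearing time of each assortment.

Apply (2) to the fitted model at that time. Either $x_{i,S}\ge p_{i,S}$ on $A\cap S$, or $x_{i,S}\le p_{i,S}+\epsilon$ on $S$. In both cases the overlap is at least $\sum_{i\in A\cap S}p_{i,S}-n\epsilon$. Average over $\mathcal S$ and let $\epsilon\to0$. □

For (b), we use a layered MDM with $L$ random rankings. We show that a fitted model with large average overlap must sort a large part of each ranking correctly. We then show that $K$-grouped models induce too few orders to do so.

### 4.1 The data

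For large $n$, set
$$L=\lfloor(\log n)^{1/3}\rfloor,\qquad b=2^L,\qquad B=\lfloor(\log n)/L\rfloor-4L.$$
Then
$$b^{B+4L}\le n,\qquad(1-5/L)\log n\le LB\le\log n.\tag{8}$$
For $0\le j<L$, let $k_j=b^{4j}$, $s_j=bk_j$ and $Q_j=b^3k_j$.

Give each alternative $i$ words $A_0(i),\dots,A_{L-1}(i)\in\{1,\dots,b\}^B$, to be chosen in Section 4.2. Let $\mathbf p$ be the layered MDM with $\rho=b^4$ in which $a_j(i)$ is the lexicographic rank of $A_j(i)$.

Fix $j$ and $1\le h\le B$. Classify the alternatives by the first $h-1$ letters of $A_j$. Cut each class, in index order, into *batches* of size $Q_j$ and a remainder of size less than $Q_j$. For this pair $(j,h)$, the remainders contain at most $b^{B-1}b^{4L-1}\le n/b^2$ alternatives in total.

Within a batch, the *letter* of $i$ means the $h$th letter of $A_j(i)$. Let $C_c$ be the set of members with letter $c$, and $D_c$ the set of members with a larger letter. Call the triple $(i,j,h)$ *active* if $i$ lies in a set $C_c$ with $|C_c|>k_j$ and $|D_c|\ge s_j$. For an active triple, arrange $C_c$ cyclically in index order, let $W$ consist of the $k_j$ consecutive members starting at $i$, and put
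$$S(i,j,h)=W\cup D_c.$$

Let $\mathcal S$ be the collection of these assortments. It has at most $nLB\le n\log n$ members, each of size at most $b^{4L}\le2^{4(\log n)^{2/3}}$.

Different active triples give different assortments. The size lies in $(k_j,Q_j]$, which determines $j$. The first position at which the members' words $A_j$ disagree is $h$. The members with the smallest letter form $W$, and $W$ determines the batch and $C_c$. Finally, a proper cyclic interval of $C_c$ determines its starting point $i$.

### 4.2 Proof of the lower bound

Let $\pi=(\prec_0,\dots,\prec_{L-1})$ be a tuple of linear orders on $\mathcal N$. For a batch belonging to $(j,h)$, list its letters in the order $\prec_j$ and take the length of a longest nondecreasing subsequence. Let $\Lambda(\pi)$ be the sum of these lengths over all batches and all $(j,h)$.

A fitted family of profiles *induces* such a tuple. The order $\prec_j$ sorts the alternatives by the first time $\tau_j(i)$ at which their profiles reach $1/s_j$, with ties broken by index.

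**Lemma 4.** Let a fitted family generate $\mathbf x$ and induce $\pi$. Let $v(i,j,h)$ be the overlap of $\mathbf p$ and $\mathbf x$ on $S(i,j,h)$ if the triple is active, and let $v(i,j,h)=1$ otherwise. Then
$$\sum_{i,j,h}v(i,j,h)\le\Lambda(\pi)+\frac{5nLB}b.$$

*Proof.* Fix a batch belonging to $(j,h)$. Call $i\in C_c$ *good* if fewer than $s_j$ members of $D_c$ precede it in $\prec_j$.

Suppose the members of $C_c$ give active triples. Let $T$ be the value of $\tau_j$ at the $s_j$th member of $D_c$. Every $i\in C_c$ with $\tau_j(i)<T$ is good. By (5), the overlap on $W\cup D_c$ is at most $2/b$ plus the fraction of good members in $W$. Each member of $C_c$ belongs to exactly $k_j$ of the cyclic intervals $W$. Hence
$$\sum_{i\in C_c}v(i,j,h)\le2|C_c|/b+|\{i\in C_c:i\text{ is good}\}|.$$
This inequality also holds when $|D_c|<s_j$, since then all members of $C_c$ are good. The remaining sets $C_c$ have at most $k_j$ members each, and so at most $Q_j/b^2$ members in total.

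For each $c$, delete from the batch the first $s_j$ members of $D_c$, or all of $D_c$ if it is smaller. This deletes at most $bs_j=Q_j/b$ alternatives. A surviving member of $D_c$ cannot precede a good member of $C_c$. The letters of the surviving good alternatives therefore form a nondecreasing subsequence.

The batch thus contributes at most its term in $\Lambda(\pi)$ plus $3Q_j/b+Q_j/b^2$. Sum over the batches, and add at most $n/b^2$ for the remainders of each $(j,h)$. □

**Lemma 5.** The words can be chosen so that, for every $1\le K\le n$, every tuple $\pi$ induced by a $K$-grouped family satisfies
$$\frac{\Lambda(\pi)}{nLB}\le\frac Kn+O\Big(\frac1L\Big),$$
with an absolute implied constant.

*Proof.* We first bound the size of the set $\Pi_K$ of tuples induced by $K$-grouped families. This set does not depend on the words. There are at most $n^n$ maps $g$. For fixed $g$ we have $\tau_j(i)=c_{g(i),j}-\nu_i$, as in (6), which is linear in $\Delta=KL+n$ real parameters. Replacing $\nu_i$ by $\nu_i-\epsilon i$, for small $\epsilon>0$, removes all ties without changing the induced tuple.

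The tuple is therefore determined by a region of the arrangement of hyperplanes $\tau_j(i)=\tau_j(i')$ in $\mathbb R^\Delta$. There are at most $Ln^2$ such hyperplanes, and $n\le\Delta\le Ln^2$. An arrangement of at most $N$ hyperplanes in $\mathbb R^\Delta$, with $N\ge\Delta$, has at most $\sum_{a=0}^\Delta\binom Na\le(eN/\Delta)^\Delta$ regions (Buck, 1943). Hence
$$|\Pi_K|\le n^n(eLn)^{KL+n}.\tag{9}$$

Now choose all letters of all words independently and uniformly, and fix $\pi$. A given set of $a$ positions in a batch carries a nondecreasing sequence with probability $\binom{a+b-1}{b-1}b^{-a}$. If the batch has size $Q$ and its longest nondecreasing subsequence has length $\lambda$, then
$$\mathbb E\,b^{\lambda}\le\sum_{a=0}^Q\binom Qa\binom{a+b-1}{b-1}\le2^Q\,2^{Q+b}\le8^Q,$$
where we used $Q\ge b$.

Reveal the letters one pair $(j,h)$ at a time, in increasing order of $h$. The batches of $(j,h)$ are determined by letters already revealed, and their own letters are still independent and uniform. Iterated conditioning gives $\mathbb E\,b^{\Lambda(\pi)}\le8^{nLB}$. So some choice of words satisfies
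$$\sum_{K=1}^n\frac1{|\Pi_K|}\sum_{\pi\in\Pi_K}b^{\Lambda(\pi)}\le n\,8^{nLB}.$$
For this choice and any $\pi\in\Pi_K$, taking logarithms and using (9) gives
$$L\,\Lambda(\pi)\le(KL+2n+1)\log(eLn)+3nLB.$$
Divide by $nL^2B$ and apply (8):
$$\frac{\Lambda(\pi)}{nLB}\le\Big(\frac Kn+\frac3L\Big)\frac{\log(eLn)}{LB}+\frac3L=\frac Kn+O\Big(\frac1L\Big).\qquad\square$$

*Proof of Theorem 2(b).* Choose the words as in Lemma 5. By Lemma 4, for every $K$-grouped model the mean of $v$ over all $nLB$ triples is at most $K/n+O(1/L)$. For $K=1$ and large $n$ this is less than $1$, so some triple is active and $\mathcal S$ is nonempty.

Inactive triples have the largest possible value, $v=1$, so removing them cannot increase the mean. The mean over the active triples is exactly the average overlap on $\mathcal S$. The average loss is therefore at least $1-K/n-O(1/L)$.

Finally, by Lemma 1, replace $\mathbf p$ by a member of $\mathcal P_n$ within loss $1/L$ of it on every assortment. This changes each limit by at most $1/L$. □
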